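# A Quarter-Circle Law for Weighted Distance-Weighted Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Class weights are used in Distance-Weighted Discrimination (DWD) to move its cut-off, and in the usual high dimension, low sample size limit they do nothing else. In a finite sample they also turn the separating hyperplane. We determine how far. As the weight ratio runs from zero to infinity, the direction of hard-margin DWD travels a total distance of at most a quarter circle, for every separable data set in every dimension. The constant is sharp. Among smooth convex losses, the property characterizes the generalized DWD family, apart from the exponential loss, whose direction ignores class weights. For soft-margin DWD an absolute bound holds as long as there are no training errors, whereas the Support Vector Machine admits no such bound. We also find the exact largest rotation for given sample sizes and for a given amount of sampling bias, and apply the latter to batch adjustment with unbalanced subtypes.

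**Key Words and Phrases:** Batch adjustment; Biased sampling; High dimension, low sample size data; Solution path; Unbalanced data.

## 1 Introduction

Distance-Weighted Discrimination (DWD) was proposed by Marron, Todd and Ahn (2007) as an alternative to the Support Vector Machine (SVM) for high dimension, low sample size (HDLSS) data. It minimizes the sum of the reciprocal distances from the data to a hyperplane. The unit normal of this hyperplane, called the DWD direction, is of interest in its own right. It is used to display data and to remove batch effects from microarrays (Benito et al. 2004).

Qiao, Zhang, Liu, Todd and Marron (2008) introduced weighted DWD to deal with unequal costs, biased sampling and unbalanced classes. Their HDLSS analysis rests on the geometric representation of Hall, Marron and Neeman (2005), in which each class becomes a regular simplex. In that limit the cut-off depends on the square root of the weight ratio, and the direction does not depend on the weights at all. For general data, however, every choice of weights gives its own direction. Since costs and sampling biases are rarely known precisely, we ask: *how far can the weights turn the DWD direction?*

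Later work on weighted and unbalanced DWD has concentrated on the intercept and the error rate (Qiao and Zhang 2015; Egashira, Yata and Aoshima 2021). Wang et al. (2022) obtained weighted DWD without intercept as a limit of gradient descent, and stressed that its direction responds to the weights. Lai and Muthukumar (2023) approximated this response for nearly orthogonal data. The closest result to ours is due to Liu (2007) and Liu et al. (2009). For a symmetric HDLSS model with two subtypes, they found that subtype imbalance enters the limiting DWD angle only through its cube root. To our knowledge, no bound has been given for arbitrary data.

There is also a literature on solution paths. Bach, Heckerman and Horvitz (2006) computed the path of the SVM as the cost ratio varies. General paths of this kind can be complicated. The SVM regularization path can have exponentially many pieces (Gärtner, Jaggi and Maria 2012), and the worst-case length of a gradient descent path grows with the dimension or the condition number (Gupta, Balakrishnan and Ramdas 2021). In contrast, our bounds on the length of the DWD path are absolute constants.

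Section 2 sets up the problem. Section 3 proves the quarter-circle bound, extends it to a finite penalty parameter, and finds all regular losses that satisfy it. Section 4 gives sharp bounds on the angle between two DWD directions, followed by an HDLSS application. Section 5 concludes, and the proofs are in the Appendix.

## 2 Weighted DWD

### 2.1 Formulation

Let $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,n$, have class sizes $n^+,n^-\ge1$, and put $r_i=y_i(x_i'\omega+b)$. Throughout, the data are *separable*: some $(\omega,b)$ makes every $r_i$ positive. This holds whenever the $x_i$ are affinely independent, as is typical for HDLSS data. For weights $w_i>0$ and a loss $\ell$, consider

$$\min_{\omega,b}\ \sum_{i=1}^n w_i\,\ell(r_i)\quad\text{s.t.}\quad\|\omega\|\le1. \tag{1}$$

*Class weights with ratio $m$* are $w_i=m$ on the positive class and $w_i=1$ on the negative class.

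The generalized DWD losses are $\ell_q(r)=r^{-q}$ for $q>0$ (Hall et al. 2005; Wang and Zou 2018). We include the limiting case $\ell_0(r)=-\log r$, and set $\ell_q(r)=\infty$ for $r\le0$. We call the case $q=1$ *hard DWD*. With slack variables and a penalty parameter $C$, weighted DWD is (1) with the loss

$$V_C(r)=\begin{cases}2\sqrt C-Cr,& r\le C^{-1/2},\\ 1/r,& r>C^{-1/2}\end{cases}$$

(Qiao et al. 2008, Section 2.2). The hard DWD solution also solves this problem whenever all its $r_i$ are at least $C^{-1/2}$.

We call $\ell$ *regular* if it is twice continuously differentiable with $\ell'<0<\ell''$ on its domain, and is of one of two kinds:

- a *barrier* loss, with domain $(0,\infty)$ and $\ell(0+)=\infty$, such as $\ell_q$;
- a *finite* loss, with domain $\mathbb R$ and bounded below, such as the logistic loss.

### 2.2 Optimality Conditions

Write $\psi=-\ell'$ and $\alpha_i=w_i\psi(r_i)$. For DWD, the conditions below are those of Marron et al. (2007) and Lam et al. (2018).

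**LEMMA 1** *For a regular loss, (1) has a unique solution, which is continuously differentiable in the weights and the data. It is characterized by $\|\omega\|=1$ and*

$$\sum_i\alpha_iy_i=0,\qquad\sum_i\alpha_iy_ix_i=\lambda\omega\quad\text{for some }\lambda>0. \tag{2}$$

*For $V_C$, the solution set is nonempty and compact, and all solutions have the same unit vector $\omega$.*

Let $(\tilde\omega,\tilde b)$ be arbitrary and put $\tilde r_i=y_i(x_i'\tilde\omega+\tilde b)$. Then (2) gives $\lambda\omega'\tilde\omega=\sum_i\alpha_i\tilde r_i$, and in particular $\lambda=\sum_i\alpha_ir_i$. When all $r_i>0$, the numbers $p_i=\alpha_ir_i/\lambda$ therefore form a probability vector, and

$$\omega'\tilde\omega=\sum_ip_i\,\tilde r_i/r_i. \tag{3}$$

For hard DWD, $p_i$ is the share of observation $i$ in the objective. We write $P=\sum_{y_i=+1}p_i$ for the share of the positive class.

## 3 The Path of the DWD Direction

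### 3.1 The Quarter-Circle Bound

Fix base weights $w_i$ and numbers $v_1,\dots,v_n$ that take $K\ge2$ distinct values, and consider the weights

$$w_i(s)=w_ie^{sv_i},\qquad s\in\mathbb R. \tag{4}$$

Class weights correspond to $w_i=1$, $v_i=I[y_i=+1]$ and $s=\log m$. Larger $K$ arises when the sampling weights of $K$ strata are raised to a common power.

**THEOREM 1** *Let $\ell=\ell_q$ with $q\ge0$. For every separable data set, the curve $\omega(s)$, $s\in\mathbb R$, has length at most $(K-1)\pi/2$.*

*For class weights, $P$ is strictly increasing in $m$, and the length of the curve between $m_1<m_2$ is at most*

$$\arcsin\sqrt{P(m_2)}-\arcsin\sqrt{P(m_1)}\ <\ \frac\pi2. \tag{5}$$

*For every $q$ and $K$, the constants $(K-1)\pi/2$ and $\pi/2$ are best possible.*

Theorem 1 bounds the total distance travelled, so it also limits oscillation and wandering through new coordinates. For example, $\lceil\pi/(4\epsilon)\rceil$ suitably chosen weight ratios represent every class-weighted direction to within an angle $\epsilon$, whatever $n$ and $d$ are. The bound (5) can be computed from the two fits at its endpoints.

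The theorem also limits the effect of choosing the weights after seeing a test statistic. For a smooth curve of length $L$ on the unit sphere and $Z\sim N(0,I_d)$, one has $\Pr(\sup\omega'Z>t)\le1-\Phi(t)+(L/2\pi)e^{-t^2/2}$ (Davies 1977). Suppose $Z$ is a standardized contrast from an independent validation sample, with this null distribution. Since $L\le\pi/2$, the one-sided 5% critical value 2.06 is valid for all $m$ simultaneously, compared with 1.645 for a single $m$.

The proof also links the direction to the cut-off. Let $H_\pm$ be the harmonic mean distance of each class from the hyperplane.

**COROLLARY 1** *For hard DWD with class weights, let $\gamma=d\log(H_+/H_-)/d\log m$. Then $0\le\gamma\le1/2$ and*

$$\left\|\frac{d\omega}{d\log m}\right\|^2\le P(1-P)\,\gamma(1-2\gamma).$$

The HDLSS cut-off formula (13) of Qiao et al. (2008) says that $\gamma=1/2$. Thus their square-root law is the strongest response to the weights that any data set can show, and it forces the direction to stay fixed.

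### 3.2 Finite Penalty Parameter

In HDLSS applications, slack variables may be active even though the training data are classified perfectly. The next result covers this situation.

**THEOREM 2** *Let $\ell=V_C$ for any $C>0$, with weights (4). Let $I$ be an interval such that, for each $s\in I$, every solution has all $r_i>0$. Then the length of $\omega(s)$ over $I$ is at most $(K-1)\pi/\sqrt2$.*

For class weights this is about $127^\circ$. The absence of training errors is not enough to give such a bound for other methods.

**PROPOSITION 1** *Let $\ell(r)=\max(1-r,0)$. For every $N$ there are a separable data set in $\mathbb R^{N+1}$ and an interval of class-weight ratios on which all $r_i>0$ and the direction travels a distance of at least $\sqrt N/5$.*

### 3.3 Characterization of the DWD Losses

Say that a loss has the *quarter-circle property* if its class-weight path has length at most $\pi/2$ for every separable data set.

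**THEOREM 3** *A regular loss has the quarter-circle property if and only if, up to a positive factor and an additive constant, it is $\ell_q$ for some $q\ge0$ or $e^{-cr}$ for some $c>0$. In the exponential case the direction does not depend on $m$.*

*For every other finite regular loss, and for $V_C$, the following holds. Given $\epsilon>0$, there are a separable data set in $\mathbb R^3$ and two weight ratios, within a factor $1+\epsilon$ of each other, whose directions make an angle greater than $\pi-\epsilon$.*

Among regular losses, generalized DWD is therefore the only family whose direction responds to class weights but never travels more than a quarter circle. The examples for $V_C$ have training errors, so they fall outside Theorem 2.

## 4 The Angle Between Two DWD Directions

This section concerns hard DWD.

### 4.1 Given Sample Sizes

**THEOREM 4** *The angle $\theta$ between the directions for any two choices of class weights satisfies*

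$$\cos^2\theta\ \ge\ \frac{4}{(1+\sqrt{n^+})(1+\sqrt{n^-})},\qquad\cos\theta>0.$$

*For every $(n^+,n^-)$, the right side is the infimum of $\cos^2\theta$ over data sets and class weights, already when $d=2$.*

### 4.2 Biased Sampling

We now allow each observation its own weight. This describes, for example, selection probabilities that are known only to within a factor $m$. For $m\ge1$, define $\Theta(m)\in[0,\pi/2)$ by

$$\frac{(1-\cos\Theta)(3+\cos\Theta)^3}{4\cos^3\Theta}=\big(m^{1/4}-m^{-1/4}\big)^2. \tag{6}$$

The left side increases strictly from $0$ to $\infty$, so $\Theta$ is well defined and increasing.

**THEOREM 5** *Suppose that $\max_i(\tilde w_i/w_i)\le m\,\min_i(\tilde w_i/w_i)$. Then the angle between the directions for $w$ and $\tilde w$ is at most $\Theta(m)$.*

*Equality is attained by four points in the plane. Moreover, $\Theta(m)$ is the supremum, over planar data sets, of the angle between standard DWD and DWD with class-weight ratio $m$.*

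From (6), $\Theta(m)\sim(\log m)/(4\sqrt2)$ as $m\to1$, and $\cos\Theta(m)\sim3\cdot4^{-1/3}m^{-1/6}$ as $m\to\infty$.

### 4.3 HDLSS Asymptotics with Unbalanced Subtypes

In batch adjustment the two classes are batches, each containing the same biological subtypes in different proportions. Let observation $i$ have subtype $k(i)$, and let $n_k^\pm\ge1$ be the fixed cell sizes.

**Assumption 1** *For each $d$, $x_i=\nu_{k(i)}+y_i\Delta/2+\varepsilon_i$. As $d\to\infty$, the following hold.*

- *The vectors $\Delta$ and $\nu_k$ are nonrandom, $\Delta'\nu_k=0$, $\|\Delta\|^2/d\to\mu^2>0$, and each $\nu_k'\nu_l/d$ converges.*
- *The $\varepsilon_i$ are independent with mean zero, and their covariance matrices have largest eigenvalue $o(d)$.*
- *In probability, $\|\varepsilon_i\|^2/d$ tends to $\sigma^2$ in the positive class and to $\tau^2$ in the negative class.*

The conditions on the noise follow from those of Qiao et al. (2008, Sections 3.1 and 3.2). The classes themselves need not become regular simplices. We measure imbalance by the largest odds ratio,

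$$\Gamma=\max_{k,l}\frac{n_k^+n_l^-}{n_k^-n_l^+}.$$

**THEOREM 6** *Under Assumption 1, for any fixed class weights, the angle between the DWD direction and $\Delta$ converges in probability to a constant $\theta$ with*

$$\cos\theta\ \ge\ \cos\frac{\Theta(\Gamma)}2\ \left(\frac{\mu^2}{\mu^2+\max_k(\sigma^2/n_k^++\tau^2/n_k^-)}\right)^{1/2}.$$

*Equality holds when there is one subtype. When $\sigma=\tau=0$, it is attained with two subtypes for every rational $\sqrt\Gamma>1$.*

With one subtype this is Theorem 5 of Qiao et al. (2008). When the noise is negligible, the error is at most $\Theta(\Gamma)/2<45^\circ$ for any number and arrangement of subtypes. This extends the robustness found by Liu et al. (2009) beyond their symmetric model. By comparison, for any $\Gamma>1$ the error of the mean difference direction tends to $90^\circ$ as two subtypes move apart.

### 4.4 Numerical Values

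| $m$ | 2 | 4 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| $\Theta(m)$ | $7.0^\circ$ | $13.9^\circ$ | $22.6^\circ$ | $41.8^\circ$ | $56.4^\circ$ |

Table 1: Largest rotation of hard DWD under reweighting by a factor $m$, computed from (6).

Table 1 shows that a fourfold correction for biased sampling turns hard DWD by less than $14^\circ$ on every data set. If two subtypes occur in the ratio 2:1 in one batch and 1:2 in the other, then $\Gamma=4$, and the noiseless batch direction is recovered to within $7^\circ$. By Theorem 4, with nine observations per class no change of class weights turns the direction by more than $60^\circ$.

## 5 Conclusion

Class weights move the hard DWD direction through at most a quarter circle, and this property singles out the generalized DWD losses among regular losses whose direction moves at all. Theorems 4 and 5 give the exact worst-case rotation in terms of the sample sizes and of the weights. These results are finite-sample counterparts of the HDLSS fact that weighting affects only the intercept.

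One constant is left undetermined. For $V_C$ with class weights and no training errors, the best length bound is at most $\pi/\sqrt2$. It is at least $\pi/2$, because rescaling the data makes the slack inactive on any compact range of weights. We do not know its exact value.

## Appendix

We use two standard facts.

**(F1)** The length of a curve is the supremum of the lengths of its inscribed polygons. It is therefore lower semicontinuous under pointwise convergence.

**(F2)** Suppose convex functions on a closed convex subset of a Euclidean space converge locally uniformly to a function whose set of minimizers is nonempty and compact. Then their minimizers approach that set.

**Proof of Lemma 1:**

Both classes are present, so the sublevel sets of the objective are compact and a solution exists. The Karush–Kuhn–Tucker conditions are necessary and sufficient. They are (2) with $\lambda\ge0$ and $\lambda(1-\|\omega\|)=0$. For a separating $(\tilde\omega,\tilde b)$ we get $\lambda\omega'\tilde\omega=\sum\alpha_i\tilde r_i>0$, so $\lambda>0$ and $\|\omega\|=1$. The solution set is convex and every solution has a unit normal, so $\omega$ is unique. All of this also applies to $V_C$.

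For a regular loss, $b$ is unique by strict convexity. The Hessian of the Lagrangian in $(\omega,b)$ is positive definite and the constraint gradient is nonzero. Hence the implicit function theorem applies to (2) together with $\|\omega\|^2=1$. ∎

**LEMMA 2** *Let $\ell$ be regular, with weights (4), and suppose all $r_i>0$ for $s$ in an interval $I$. Let a dot denote $d/ds$ and let $E$ denote averaging with respect to $p$. Put*

$$\bar v=Ev,\quad h_i=v_i-\bar v,\quad S^2=Eh^2,\quad a_i=\dot r_i/r_i,\quad\kappa_i=-r_i\ell''(r_i)/\ell'(r_i).$$

*Then*

$$\|\dot\omega\|^2=E(ha)-E(\kappa a^2),\qquad\dot{\bar v}=S^2+E\{(1-\kappa)ha\}. \tag{7}$$

*If $\dot{\bar v}>0$ on $I$, then $\int_I(\dot{\bar v}/S)\,ds\le(K-1)\pi$.*

**Proof of Lemma 2:**

Applying (3) to $(\dot\omega,\dot b)$ gives $Ea=\omega'\dot\omega=0$. Differentiating (2) gives $\sum\dot\alpha_iy_i=0$ and $\sum\dot\alpha_iy_ix_i=\dot\lambda\omega+\lambda\dot\omega$. Multiply these by $\dot b$ and $\dot\omega'$ and add. Since $\dot\alpha_i=\alpha_i(v_i-\kappa_ia_i)$,

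$$\lambda\|\dot\omega\|^2=\sum_i\dot\alpha_i\dot r_i=\lambda E\{(v-\kappa a)a\}.$$

As $Ea=0$, this is the first identity. The logarithmic derivative of $\alpha_ir_i$ is $v_i+(1-\kappa_i)a_i$, and $\dot{\bar v}$ is its covariance with $v$ under $p$. This is the second identity.

Let $u<u^*$ be consecutive values taken by $v$. Then $(v_i-u)(v_i-u^*)\ge0$ for all $i$, so $S^2\ge(\bar v-u)(u^*-\bar v)$. If $\bar v$ is increasing, each of the $K-1$ gaps contributes to the integral at most

$$\int_u^{u^*}\{(t-u)(u^*-t)\}^{-1/2}dt=\pi.\qquad∎$$

The next lemma removes the intercept from our examples. Let $\ell$ be a barrier loss, and suppose some $\omega$ has $z_k'\omega>0$ for all $k$. For positive $u_k$, let $\omega^0(u)$ minimize $G(\omega)=\sum_ku_k\ell(z_k'\omega)$ over the unit ball. This is (1) for the symmetric data $(z_k,+1),(-z_k,-1)$, where $b=0$ by uniqueness. By Lemma 1, $\omega^0(u)$ is continuously differentiable in $u$ and is the unit vector characterized by

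$$\sum_ku_k\psi(z_k'\omega)z_k=\lambda\omega,\qquad\lambda>0. \tag{8}$$

**LEMMA 3** *Fix labels $y_k$ and numbers $c_k>0$. There are separable data sets $\mathcal D_N$, made of $\lceil Nc_k\rceil$ copies of each $(y_kz_k,y_k)$ and one extra point in each class, with the following property. For any fixed weights $w_k$ on the copies and any fixed weights on the extra points, the direction converges to $\omega^0(u)$ as $N\to\infty$, where $u_k=c_kw_k$.*

**Proof of Lemma 3:**

Take the extra points $(\epsilon_Nz_1,+1)$ and $(-\epsilon_Nz_1,-1)$, where $\epsilon_N\to0$ so slowly that $\ell(\epsilon_N^2)/N\to0$. Divide the objective by $N$. Its value at $(\omega^0,0)$ then tends to $G(\omega^0)$.

A finite objective forces $|b|<\epsilon_N\|z_1\|$, and the two extra terms are bounded below by $-O(1/N)$. By lower semicontinuity of $\ell$, every limit point $\omega^*$ of the directions satisfies $G(\omega^*)\le G(\omega^0)$. Hence $\omega^*=\omega^0$. ∎

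**Proof of Theorem 1:**

Here $\kappa_i=q+1$. Put $\gamma=E(ha)/S^2$. By the Cauchy–Schwarz inequality $Ea^2\ge\gamma^2S^2$, so (7) gives

$$\|\dot\omega\|^2\le S^2\gamma\{1-(q+1)\gamma\},\qquad\dot{\bar v}=S^2(1-q\gamma). \tag{9}$$

The first relation forces $0\le\gamma\le1/(q+1)$, and so $\dot{\bar v}>0$. The nonnegative numbers $\gamma$ and $1-(q+1)\gamma$ have sum $1-q\gamma$. By the arithmetic–geometric mean inequality,

$$\|\dot\omega\|\le\frac{S(1-q\gamma)}2=\frac{\dot{\bar v}}{2S}.$$

Lemma 2 now bounds the length by $(K-1)\pi/2$. For class weights, $\bar v=P$ and $S^2=P(1-P)$, so the right side is the derivative of $\arcsin\sqrt P$. This proves (5).

For sharpness, let $z_k=e_k$ be the coordinate vectors of $\mathbb R^K$. By (8), $\omega_k^0\propto u_k^{1/(q+2)}$. Take $u_k=\exp(sk-Bk^2/2)$. At $s=Bj$, the direction $\omega^0$ tends to $e_j$ as $B\to\infty$. The path thus passes arbitrarily close to $e_1,\dots,e_K$ in turn, and its length approaches $(K-1)\pi/2$. Lemma 3 and (F1) transfer this to (1), with $v=1$ on the extra points. For class weights, take $K=2$, $y_1=+1$, $y_2=-1$ and $u=(m,1)$. ∎

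**Proof of Corollary 1:**

Let $E_\pm$ denote $E$ conditional on a class. Within a class $p_i\propto1/r_i$, so $d\log H_\pm/ds=E_\pm a$. Also $E(ha)/S^2=E_+a-E_-a$. The two definitions of $\gamma$ therefore agree, and (9) with $q=1$ gives the result. ∎

**Proof of Theorem 2:**

First consider a regular loss in the setting of Lemma 2, with all $\kappa_i\le\bar\kappa<4$. Subtracting the identities in (7) and using $a^2-ha\ge-h^2/4$ gives

$$\dot{\bar v}=S^2+\|\dot\omega\|^2+E\{\kappa(a^2-ha)\}\ge\Big(1-\frac{\bar\kappa}4\Big)S^2+\|\dot\omega\|^2\ge\sqrt{4-\bar\kappa}\;S\|\dot\omega\|.$$

In particular $\dot{\bar v}>0$, and the length is at most $(K-1)\pi/\sqrt{4-\bar\kappa}$.

Since $V_C(r)=\sqrt C\,V_1(\sqrt Cr)$, we may rescale the data so that $C=1$. We may also assume that $I$ is compact. For $j\ge2$, with $t_+=\max(t,0)$, define

$$\ell^{(j)}(r)=2-\int_0^re^{-t/j}(1+t_+^j)^{-2/j}\,dt.$$

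These are finite regular losses, and they converge locally uniformly to $V_1$. For $r>0$ the corresponding $\kappa$ equals $r/j+2r^j/(1+r^j)$.

If $s_j\to s$ in $I$, then by (F2) the solutions for $(\ell^{(j)},s_j)$ approach the solution set for $(V_1,s)$. The same holds along subsequences. Hence the directions converge pointwise, and for large $j$ all margins are positive throughout $I$. When all margins are positive, each is at most the diameter $D$ of the data, so we may take $\bar\kappa=2+D/j$. Let $j\to\infty$ and apply (F1). ∎

**Proof of Proposition 1:**

Use coordinate vectors $e_0,\dots,e_N$. The negative class is the single point $-\frac32e_0$. The positive class has $N4^N$ copies of the origin and, for $j=1,\dots,N$, a group of $4^{N-j}$ copies of $-\frac12e_0+\sqrt Ne_j$. Put $m_j=4^{j-N}/N$. For $m\in[m_0,m_N]$, let $a$ be the unique solution of

$$2Na=\tfrac32-\tfrac12\sum_{j=1}^NA_j,\qquad A_j=\min(a,\,4^{N-j}m).$$

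Then $3/5\le Na\le3/4$. Take $b=1$, and let $\omega$ be the unit vector along $g=2Na\,e_0+\sqrt N\sum_jA_je_j$. Thus $\omega_j=\omega_0A_j/(2a\sqrt N)$ and $\omega_0\ge2/\sqrt5$.

The negative point has margin $\frac32\omega_0-1\in(0,1)$, the origin has margin 1, and group $j$ has margin $1-\frac12\omega_0(1-A_j/a)\in(0,1]$. Give them total multipliers $1$, $1-\sum_jA_j$ and $A_j$, respectively. Each multiplier lies between zero and the total weight of its group, and equals that weight if the margin is below 1. The multipliers satisfy (2) with $\lambda\omega=g$, so $(\omega,b)$ is optimal. It is the only solution, because $\lambda>0$ and the multiplier of the origin is strictly inside its range.

At $m_j$ we have $A_j=a$, so $\omega_j\ge1/\sqrt{5N}$. At $m_{j-1}$ we have $A_j/a\le5/12$, so $\omega_j\le5/(24\sqrt N)$. Each of the $N$ steps therefore has length at least $1/(5\sqrt N)$. ∎

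**Proof of Theorem 3:**

Theorem 1 covers $\ell_q$. For the exponential loss the objective has the form $mA(\omega)e^{-cb}+B(\omega)e^{cb}$. Its minimum over $b$ is $2\sqrt{mA(\omega)B(\omega)}$, so the direction is free of $m$.

*Barrier losses.* Suppose $\ell$ has the quarter-circle property. Fix $L_1,L_2>0$. In Lemma 3 take $z_1=L_1e_1$ and $z_2=L_2e_2$ with positive labels, and $z_3=e_3$ with a negative label. Set

$$c_j=\frac1{L_j\psi(L_j/2)}\quad(j=1,2),\qquad c_3=\frac{\sqrt2}{\psi(1/\sqrt2)}.$$

By (F1), the curve $\omega(m)=\omega^0(mc_1,mc_2,c_3)$ has length at most $\pi/2$. Its coordinates are positive, and (8) reads

$$\lambda\omega_j=m\,\frac{\psi(L_j\omega_j)}{\psi(L_j/2)}\quad(j=1,2),\qquad\lambda\omega_3=c_3\psi(\omega_3). \tag{10}$$

In particular $\omega(1)=(\frac12,\frac12,\frac1{\sqrt2})$. Since $\psi$ is decreasing, $\lambda\ge c_3\psi(1)$ and $\lambda\ge m\psi(L_1)/\psi(L_1/2)$. By (10), the first bound forces $\omega_1,\omega_2\to0$ as $m\to0$, and the second forces $\omega_3\to0$ as $m\to\infty$.

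The curve thus runs from the pole $e_3$ to the equator with length at most $\pi/2$. It must follow a meridian, so $\omega_1=\omega_2$ throughout. This common value $t$ covers $(0,1/\sqrt2)$, and (10) gives

$$\frac{\psi(L_1t)}{\psi(L_1/2)}=\frac{\psi(L_2t)}{\psi(L_2/2)}.$$

Differentiate at $t=1/2$. As $L_1$ and $L_2$ are arbitrary, $r\psi'(r)/\psi(r)$ is constant. Hence $\psi(r)\propto r^{-q-1}$, and $\ell(0+)=\infty$ requires $q\ge0$.

*Finite losses.* Suppose $\ell$ is not exponential. Then $T=-\ell'/\ell''$ is positive and nonconstant on $\mathbb R$, so it is not affine. (Affine $T$ is the condition familiar from portfolio separation; see Cass and Stiglitz 1970.) Choose distinct $t_1,t_2,t_3$ such that the points $(t_j,T(t_j))$ are not collinear, and put

$$t_0=\frac{\sum_j\psi(t_j)t_j}{\sum_j\psi(t_j)},\qquad m_0=\frac{\psi(-t_0)}{\sum_j\psi(t_j)}.$$

Consider the unconstrained minimization over $(\beta,b)$ of

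$$m\sum_{j=1}^3\ell(\beta t_j+b)+\ell(-\beta t_0-b). \tag{11}$$

At $m_0$ the minimizer is $(1,0)$ and the Hessian is positive definite. The minimizer is therefore unique and differentiable for $m$ near $m_0$. Its derivative $(\dot\beta,\dot b)$ at $m_0$ is nonzero, as one sees by differentiating the stationarity equation for $b$.

Let $Q_j(m)=\psi(\beta t_j+b)$ at the minimizer. Its logarithmic derivative at $m_0$ is $-(\dot\beta t_j+\dot b)/T(t_j)$. By the choice of the $t_j$, these three numbers are not all equal.

The same construction works for $V_1$ with $(t_1,t_2,t_3)=(0,2,3)$. No margin equals 1, the Hessian is positive definite, and the logarithmic derivatives $0$, $-(2\dot\beta+\dot b)$ and $-\frac23(3\dot\beta+\dot b)$ are not all equal. Rescaling covers $V_C$.

In either case, $Q(m_0)$ and $Q(m_1)$ are linearly independent for all $m_1\ne m_0$ close to $m_0$. Fix such an $m_1$, and choose $z\in\mathbb R^3$ with $z'Q(m_0)>0>z'Q(m_1)$. Take positive points $(t_j/\delta,\ \delta z_j,\ \delta^2)$ and the negative point $(t_0/\delta,0,0)$. The third coordinate separates them.

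Put $\beta=\omega_1/\delta$ and minimize the objective of (1) over $(\omega_2,\omega_3)$. The result is convex in $(\beta,b)$ and converges locally uniformly to (11) as $\delta\to0$. By (F2), $(\beta,b)$ converges to the minimizer of (11), so $\omega_1\to0$. By (2),

$$\lambda\omega_2=m\delta\{z'Q(m)+o(1)\},\qquad\lambda\omega_3=O(\delta^2).$$

Since $\lambda>0$ and $\|\omega\|=1$, the direction tends to $e_2$ at $m_0$ and to $-e_2$ at $m_1$. ∎

**Proof of Theorem 4:**

Let $k_\pm=2/(1+\sqrt{n^\pm})$. Within one class, of size $N$ and with constant $k$, put $u_i=(\min r)/r_i$. One $u_i$ equals 1, so

$$\sum_i(u_i^2-ku_i)\ge1-k-(N-1)k^2/4=0.$$

Equivalently,

$$\min r\ \ge\ k\sum r_i^{-1}\Big/\sum r_i^{-2}, \tag{12}$$

with equality when the other $N-1$ values of $u_i$ equal $k/2$.

Mark the second solution by tildes, and put $\rho_i=\tilde r_i/r_i$. Let $P_\pm$ be the class shares, and define the class sums $U_\pm=\sum_\pm p_i\rho_i$ and $\tilde U_\pm=\sum_\pm\tilde p_i/\rho_i$. By (3),

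$$\cos\theta=U_++U_-=\tilde U_++\tilde U_->0.$$

Within a class $\tilde p_i\propto p_i/\rho_i$, so Jensen's inequality gives

$$\frac{U_\pm\tilde U_\pm}{P_\pm\tilde P_\pm}=\frac{E_\pm\rho\;E_\pm\rho^{-2}}{E_\pm\rho^{-1}}\ge E_\pm\rho\;E_\pm\rho^{-1}\ge1.$$

Let $A=\sum_+\alpha_i=\sum_-\alpha_i$. Then (12) says that $\min_\pm r\ge k_\pm\lambda P_\pm/A$. With $\delta=A\tilde\lambda/(\tilde A\lambda)$, we obtain

$$U_\pm\ge\frac A\lambda\min{}_\pm\tilde r\ge\delta k_\pm\tilde P_\pm,\qquad\tilde U_\pm\ge\delta^{-1}k_\pm P_\pm.$$

Expanding $(U_++U_-)(\tilde U_++\tilde U_-)$ now gives

$$\cos^2\theta\ge P_+\tilde P_++P_-\tilde P_-+k_+k_-(P_+\tilde P_-+P_-\tilde P_+)\ge k_+k_-.$$

For sharpness we may assume $k_+k_-<1$. Take unit vectors $e,f$ in the plane with $e'f=\sqrt{k_+k_-}$, and write a point $x$ as $[e'x,f'x]$. Place

- one positive point at $[\sqrt{k_+},\sqrt{k_-}]$ and the others at $[2/\sqrt{k_+},\sqrt{k_-}]$;
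- one negative point at $[0,0]$ and the others at $[0,\sqrt{k_-}-2/\sqrt{k_-}]$.

Let $B=\sum_+1/(e'x_i)$. The equality case of (12) gives $\sum_+x_i/(e'x_i)^2=Be$. Every separating hyperplane has $b<0$, so by Cauchy–Schwarz

$$\sum\nolimits_+\frac1{r_i}\ \ge\ \sum\nolimits_+\frac1{\omega'x_i}\ \ge\ \frac{B^2}{\sum_+\omega'x_i/(e'x_i)^2}=\frac B{\omega'e}.$$

Comparison with the separating hyperplanes $(e,-\epsilon)$, for small $\epsilon>0$, shows that the left side at the optimum has limit superior at most $B$ as $m\to\infty$. Hence $\omega\to e$. The map $x\mapsto[\sqrt{k_+},\sqrt{k_-}]-x$ produces the same construction with the classes, and $e$ and $f$, exchanged. Hence $\omega\to f$ as $m\to0$. ∎

**Proof of Theorem 5:**

For $0<c<1$ define

$$M(c)=\min_{\rho>1/c}\frac{\rho^2(\rho-c)}{c\rho-1}. \tag{13}$$

The minimum is attained and exceeds 1. The minimizer is a double root of $\rho^3-c\rho^2-cM\rho+M$, so the discriminant of this cubic vanishes:

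$$c^4M^2+4c^3M^3+4c^3M+18c^2M^2-27M^2=0.$$

This rearranges to $M+M^{-1}-2=(1-c)(3+c)^3/(4c^3)$. Comparing with (6),

$$M(c)\le\sqrt m\quad\Longleftrightarrow\quad c\ge\cos\Theta(m). \tag{14}$$

Let $c=\omega'\tilde\omega$, which is positive by (3), and assume $c<1$. Rescale $\tilde w$ so that $g_i=\tilde w_i/w_i\in[m^{-1/2},m^{1/2}]$, and put $\rho_i=\tilde r_i/r_i$. Then $\tilde p_i\propto p_ig_i/\rho_i$. Applying (3) to each solution gives $E(\rho-c)=0$ and $E\{g(1-c\rho)/\rho^2\}=0$. Thus $Ef=0$, where

$$f_i=\rho_i-c+g_i(1-c\rho_i)/\rho_i^2.$$

Suppose that $\sqrt m<M(c)$. We show that every $f_i$ is positive.

- If $c\le\rho_i\le1/c$, both terms of $f_i$ are nonnegative and they are not both zero.
- If $\rho_i>1/c$, then $f_i>0$ follows from $g_i<M(c)$ and (13).
- If $\rho_i<c$, put $t=1/\rho_i>1/c$. Since $g_iM(c)>1$,
$$f_i=\frac{ct-1}t\left\{g_i\frac{t^2(t-c)}{ct-1}-1\right\}>0.$$

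This contradicts $Ef=0$. So $M(c)\le\sqrt m$, and (14) gives the bound.

For sharpness let $m>1$ and $c=\cos\Theta(m)$, and let $\rho$ attain the minimum $M=\sqrt m$ in (13). Take unit vectors with $e'f=c$. In the coordinates $[e'z,f'z]$, put $z_1=[1,\rho]$ and $z_2=[\rho,1]$. Then

$$z_1+Mz_2/\rho^2=(1+M/\rho)[1,c]=(1+M/\rho)e.$$

By (8), $\omega^0(1,M)=e$, and symmetrically $\omega^0(M,1)=f$. The four points $\pm z_1,\pm z_2$ therefore attain the bound. For class weights, apply Lemma 3 with $y_1=+1$, $y_2=-1$ and $(c_1,c_2)=(1,M)$. The directions for the ratios $1$ and $m$ tend to $e$ and $f$. ∎

**Proof of Theorem 6:**

By Chebyshev's inequality, applied conditionally for the products $\varepsilon_i'\varepsilon_j$, the Gram matrix of $d^{-1/2}(x_1,\dots,x_n,\Delta)$ converges in probability. Its limit is the Gram matrix of a configuration of the same form, in which $\|\Delta\|=\mu$ and the $\varepsilon_i$ have norms $\sigma$ or $\tau$ and are orthogonal to each other, to $\Delta$ and to the $\nu_k$. This configuration is separated by $\Delta$.

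The angle depends only on the Gram matrix. It is continuous at the limit, by Lemma 1 applied to the columns of the matrix square root. It is therefore enough to treat the limiting configuration.

By symmetry and uniqueness, $r_i$ takes one value $r_k^\pm$ in each cell. Let $A=\sum_+\alpha_i$, and let $a_k^\pm$ be the sum of $\alpha_i/A$ over a cell, so that $a^+$ and $a^-$ are probability vectors. By (2),

$$u:=\frac{\lambda\omega}A=\Delta+\sum_k(a_k^+-a_k^-)\nu_k+\sum_iy_i\frac{\alpha_i}A\varepsilon_i.$$

Hence $\cos\theta=\mu/\|u\|$. Taking the inner product of $u$ with the difference of a positive and a negative point of subtype $k$ gives

$$\|u\|(r_k^++r_k^-)=\mu^2+\frac{\sigma^2a_k^+}{n_k^+}+\frac{\tau^2a_k^-}{n_k^-}\ \le\ R:=\mu^2+\max_k\Big(\frac{\sigma^2}{n_k^+}+\frac{\tau^2}{n_k^-}\Big).$$

Put $t_k=r_k^+/(r_k^++r_k^-)$. Since $\|u\|=\lambda/A=\sum_k(a_k^+r_k^++a_k^-r_k^-)$, we get

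$$\|u\|^2\le R(1+J),\qquad J=\sum_k(a_k^+-a_k^-)t_k.$$

With one subtype, $J=0$ and equality holds. In general it remains to prove that $J\le\tan^2\{\Theta(\Gamma)/2\}$.

The ratios $L_k=a_k^+/a_k^-$ satisfy

$$L_k=m\,\frac{n_k^+}{n_k^-}\Big(\frac{1-t_k}{t_k}\Big)^2. \tag{15}$$

Hold $L$ and $t$ fixed. Then $J=\sum_ka_k^-(L_k-1)t_k$ is linear in $a^-$ on the polytope $\{a\ge0:\sum a_k=\sum a_kL_k=1\}$, so it suffices to bound it at the vertices. A vertex with one nonzero entry gives $J=0$. Otherwise, after relabelling, the vertex is $(h,1-h)$ with $L_1>1>L_2$, and $J=(hL_1-h)(t_1-t_2)$. We may assume $t_1>t_2$.

Two probabilities $s>t$ with odds ratio $z^2$ satisfy $s-t\le(z-1)/(z+1)$. Indeed, with $D=t(1-s)$ we have $s-t=(z^2-1)D$, and $(z+1)\sqrt D=\sqrt{s(1-t)}+\sqrt{t(1-s)}\le1$.

Let $\rho^2$ be the odds ratio of $t_1$ to $t_2$. Let $\zeta^2=L_1/L_2$, which is the odds ratio of $hL_1$ to $h$. Then $\rho,\zeta>1$ and

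$$J\le\frac{(\rho-1)(\zeta-1)}{(\rho+1)(\zeta+1)}=\frac{1-c}{1+c},\qquad c=\frac{\rho+\zeta}{1+\rho\zeta}\in(0,1).$$

Here $\rho>1/c$ and $\zeta=(\rho-c)/(c\rho-1)$. By (13) and (15), $M(c)\le\rho^2\zeta\le\sqrt\Gamma$. Now (14) gives $c\ge\cos\Theta(\Gamma)$, and so $J\le\tan^2\{\Theta(\Gamma)/2\}$.

For the last claim, let $\rho$ attain (13) at $c=\cos\Theta(\Gamma)$, and put $\zeta=\sqrt\Gamma/\rho^2=(\rho-c)/(c\rho-1)>1$. Take equal weights, cell sizes $n_1^+=n_2^-=\sqrt\Gamma\,n_2^+=\sqrt\Gamma\,n_1^-$, and a limiting configuration with

$$\nu_2=-\nu_1,\qquad\|\nu_1\|^2=\frac{\mu^2(\rho-1)(\zeta+1)}{4(\rho+1)(\zeta-1)}.$$

The direction along $\Delta+2\frac{\zeta-1}{\zeta+1}\nu_1$, with $b=0$, has $r_1^+/r_2^+=r_2^-/r_1^-=\rho$ and $a_1^+/a_2^+=a_2^-/a_1^-=\zeta$. It therefore satisfies (2), and $\tan^2\theta=(1-c)/(1+c)$. ∎
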